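\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{eg}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\red}{rem}

\title{\bf Kernel-free robust Kaczmarz methods for nearly singular linear systems of finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaczmarz iterations can stall on a consistent system $A(\eps)x=b$ whose smallest nonzero singular value vanishes with $\eps$. The robust variants of Ke and Luo project onto an approximate kernel, which has to be computed first. We show that no kernel is needed if the family has finite order $s$, meaning that $A(\eps)$ has a known expansion up to $O(\eps^s)$ and $\nm{A(\eps)^+}=O(\eps^{-s})$. Every real analytic family, of any shape and rank, has finite order. We lift the system to an explicit $(s+1)\times(s+1)$ block system, built from blocks as sparse as the data, whose condition number is bounded uniformly in $\eps$. The unmodified Kaczmarz method on the lift therefore has a uniform linear rate. For square analytic families with $\nm{A}\le1$ and $\nm{A^{-1}}\le K$ on the unit circle, and with $z^sA(z)^{-1}$ analytic inside it, $O((s+1)K\log(1/\delta))$ matrix-vector queries give error $\delta K\eps^{-s}\nm b$. We prove that no deterministic algorithm does better when $\delta$ is small and $\eps\le\delta$. A deterministic algorithm that multiplies only by $A(\eps)$ needs $\Omega((c\log(1/\eps))^s\log(1/\delta))$ products, already for $K=2$.
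\end{abstract}

\section{Introduction}

For a consistent system $Ax=b$ with rows $a_i^\top$, the method of Kaczmarz \cite{Kac} enforces one equation at a time:
\begin{equation}\label{eq:kacz}
x^{(k+1)}=x^{(k)}+\frac{b_{i_k}-a_{i_k}^\top x^{(k)}}{\nm{a_{i_k}}^2}\,a_{i_k}.
\end{equation}
A step reads a single row and preserves its sparsity. With random rows, the mean square error contracts by $1-\nm A_F^{-2}\nm{A^+}^{-2}$ per step \cite{SV}. With cyclic rows, subspace correction theory gives a bound with the same dependence on $\nm{A^+}$ \cite{OZ15,OZ17}. Momentum makes the iteration count linear in $\nm{A^+}$ instead of quadratic \cite{LW}. All these bounds deteriorate as the matrix approaches one of lower rank.

\subsection{Motivation}

Ke and Luo \cite{KL} asked how to keep \eqref{eq:kacz} efficient on a family
\begin{equation}\label{eq:sys}
A(\eps)x=b,\qquad A(\eps)\in\R^{m\times n},\quad b\in\ran A(\eps),
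\end{equation}
whose row space loses dimension at $\eps=0$. Following Lee, Wu, Xu and Zikatanov \cite{LWXZ}, they add to every sweep a projection onto an \emph{approximate kernel}, and they prove a rate uniform in $\eps$. This requires a suitable partition of the rows, a basis of a kernel that depends on $\eps$, and an exact solve on that kernel. The basis is generally dense. When the number of small singular values is comparable to $m$, the added step is as hard as the original problem.

Without the kernel, the classical Krylov bound pays for each small singular value separately \cite{AL}. The true cost of small singular values is listed as an open question in \cite[Problem 2.7]{Simons}. We study the parametric form of this question: \emph{can a row-action method be robust without computing a kernel, and what is the least possible cost of robustness?}

Consider the model problem of \cite{KL},
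\begin{equation}\label{eq:ex}
A(\eps)=\begin{bmatrix}1&-1\\1+\eps&-1+\eps\end{bmatrix}=A_0+\eps A_1 .
\end{equation}
Write $x=x_0/\eps+x_1$ and solve instead
\begin{equation}\label{eq:lift1}
\begin{bmatrix}A_0&0\\A_1&A(\eps)\end{bmatrix}
\begin{bmatrix}x_0\\x_1\end{bmatrix}=\begin{bmatrix}0\\b\end{bmatrix}.
\end{equation}
This system is rank deficient, but its rank does not drop at $\eps=0$. Kaczmarz iterations are indifferent to exact rank deficiency, and Table~\ref{tab} shows the effect.

\begin{table}[ht]
\centering
\caption{Contraction factor per sweep of \eqref{eq:kacz} after the first sweep, and the sweeps needed to reduce the error by $10^{-7}$. The entries come from the formulas of Section~\ref{sec:geo}. Recovering $x$ from \eqref{eq:lift1} can cost about $\log_2(1/\eps)$ further sweeps.}\label{tab}
\begin{tabular}{lccccc}
\toprule
system & factor & $\eps=1/5$ & $1/5^2$ & $1/5^3$ & $1/5^4$\\
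\midrule
original & $1/(1+\eps^2)$ & $411$ & $1.0\times10^4$ & $2.5\times10^5$ & $6.3\times10^6$\\
lifted & $1/(2+\eps^2)$ & $23$ & $24$ & $24$ & $24$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}

We show that this mechanism is general and, in a precise sense, optimal. All statements are in exact arithmetic.
\begin{itemize}
\item If $A(\eps)$ has an expansion up to $O(\eps^s)$, an explicit lift $L$ with $s+1$ block rows satisfies
\[
c\,\eps^s\nm{A(\eps)^+}\le\nm{L^+}\le C\bigl(1+\eps^s\nm{A(\eps)^+}\bigr)
\]
(Theorem~\ref{thm:lift}). No assumption is made on the shape, the rank, or the number of small singular values. For families of finite order, the cyclic and randomized Kaczmarz methods on $L$ have rates independent of $\eps$ (Theorem~\ref{thm:kacz}). The error is measured against $\eps^{-s}\nm b$.
\item For analytic families whose inverse has only a pole at $0$ in the unit disc, the lift is as well conditioned as the family on the unit circle, up to a factor $4/3$ and for every $s$ (Theorem~\ref{thm:analytic}). Square, generically invertible polynomial families in any number of parameters also have uniformly conditioned lifts (Theorem~\ref{thm:multi}).
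\item For square analytic families with pole order $s$ and condition number $K\ge24$ on the circle, the deterministic query complexity is
\[
\Theta\bigl((s+1)K\log(1/\delta)\bigr)\qquad\text{for }\ \eps\le\delta\le K^{-4}(s+1)^{-1}
\]
(Theorems~\ref{thm:cg} and~\ref{thm:lower}). So the cost of near singularity is the factor $s+1$, whatever the size of $\eps$ or of the kernel. Using $A(\eps)$ alone, the deterministic cost is exponential in $s$ and unbounded as $\eps\to0$ (Theorem~\ref{thm:blind}).
\end{itemize}

Several ingredients are known. At $\eps=0$ the lift is the block Toeplitz matrix used to compute Laurent series of inverses \cite{SM,AHH}, and it resembles Campbell's derivative array \cite{Cam}. Its last block row consists of divided differences, as in Opitz's formula \cite{Op}. The proof of Theorem~\ref{thm:analytic} uses quotients of Hardy spaces in the manner of Sarason \cite{Sar}. Enlarged systems that remove a small parameter exist for particular problems, notably layered least squares \cite{BV} and anisotropic diffusion \cite{DLNN}. The first block row of \eqref{eq:lift1} acts like the auxiliary sequence of the extended Kaczmarz method \cite{ZF}.

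Contour integration in the parameter \cite{FW} also avoids the kernel for square analytic families. It uses a number of inner solves that grows with the accuracy, so its standard cost bound is quadratic in $\log(1/\delta)$. It is not a single linearly convergent iteration.

For $s=0$, lower bounds of order $K\log(1/\delta)$ are known \cite{Nem}, also for randomized algorithms \cite{DEM}. Theorem~\ref{thm:blind} is a version, for our error criterion, of the multiscale lower bound of Kelner et al.\ \cite{BSLS}. To our knowledge, the general conditioning theorems at finite $\eps$ and the matching factor $s+1$ are new.

\subsection{Outline}

Section~\ref{sec:pre} collects notation and known convergence bounds. Section~\ref{sec:lift} defines the lift and bounds its condition number. Section~\ref{sec:method} gives the robust method and its acceleration. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con} concludes.

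\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Norms are Euclidean or spectral unless marked otherwise, and $\log$ is the natural logarithm. The pseudoinverse of $L$ is $L^+$. Thus $\nm{L^+}\le C$ holds exactly when every $g\in\ran L$ has a preimage of norm at most $C\nm g$.

We identify a block vector $X=(x_0,\dots,x_j)$ with the polynomial $X(z)=\sum_i z^ix_i$. We write $e_j\otimes b$ for the block vector $(0,\dots,0,b)$ with $j+1$ blocks. Throughout, $0<\eps\le1/2$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:eval}
\nm{X(\eps)}\le(1-\eps^2)^{-1/2}\nm X\le\tfrac{2}{\sqrt3}\nm X .
\end{equation}
For $f(z)=\sum_j z^jf_j$, let $\nm f_2^2=\sum_j\nm{f_j}^2$. This is the mean of $\nm{f(z)}^2$ over the unit circle.

\subsection{Convergence theory}

\begin{thm}\label{thm:known}
Let $LX=g$ be consistent, with at most $N$ rows and with zero rows omitted. Put $X_*=L^+g$ and $\chi=\nm L\nm{L^+}$, and start from $X^{(0)}=0$.
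\begin{itemize}
\item[(i)] \cite{SV} If rows are sampled with probabilities proportional to their squared norms, then
$\mathbb E\nm{X^{(k)}-X_*}^2\le(1-\nm L_F^{-2}\nm{L^+}^{-2})^k\nm{X_*}^2$.
\item[(ii)] \cite[Theorem 1]{OZ17} Each cyclic sweep multiplies $\nm{X-X_*}^2$ by at most $1-\chi^{-2}(1+N\log_2(2N))^{-2}$.
\item[(iii)] \cite{Saad} Conjugate gradients on $LL^\top Y=g$, with $X=L^\top Y$, give
$\nm{X^{(k)}-X_*}\le2e^{-2k/\chi}\nm{X_*}$. Each iteration uses one product with $L$ and one with $L^\top$.
\end{itemize}
\end{thm}

For (ii) we have used that, after the rows are normalized, the nonzero eigenvalues of the Gram matrix lie in $[\chi^{-2},N]$.

\section{Near Singularity of Finite Order}\label{sec:lift}

\subsection{Definition}

\begin{Def}\label{def:order}
A family $A(\eps)\in\R^{m\times n}$, $0<\eps\le\bar\eps\le1/2$, has \emph{order at most $s$} if there are fixed matrices $A_0,\dots,A_{s-1}$ such that, uniformly in $\eps$,
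\[
A(\eps)=\sum_{j<s}\eps^jA_j+O(\eps^s)\qquad\text{and}\qquad\nm{A(\eps)^+}=O(\eps^{-s}).
\]
\end{Def}

A nonzero family that is real analytic at $0$ has finite order once $\bar\eps$ is small. Indeed, let $r$ be its generic rank. The product of the $r$ largest squared singular values is the sum of the squared $r\times r$ minors. This is a nonzero analytic function, so it is bounded below by a multiple of a power of $\eps$.

\begin{eg}
The three worked examples of \cite[Section 3]{KL} have order one. So does $A_0+\eps I$ for any singular positive semidefinite $A_0$, the setting of \cite{LWXZ}. If $J$ is nilpotent of index $s$, then $\eps I-J$ has order $s$.
\end{eg}

\subsection{The lift}

For $0\le j\le s$, define the remainders
\[
E_j=\eps^{-j}\Bigl(A(\eps)-\sum_{i<j}\eps^iA_i\Bigr).
\]
Then $E_0=A(\eps)$ and $E_j=A_j+\eps E_{j+1}$ for $j<s$.

\begin{Def}[Lift]
For $0\le j\le s$, let
\[
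T_j=\begin{bmatrix}A_0&&\\ \vdots&\ddots&\\A_{j-1}&\cdots&A_0\end{bmatrix},\qquad
L_j=\begin{bmatrix}A_0&&&\\ \vdots&\ddots&&\\A_{j-1}&\cdots&A_0&\\E_j&\cdots&E_1&E_0\end{bmatrix},
\]
with $L_0=A(\eps)$. The \emph{lift} of $A(\eps)$ is $L=L_s$.
\end{Def}

Summing $\eps^iA(\eps)x_i=\sum_{l<j-i}\eps^{i+l}A_lx_i+\eps^jE_{j-i}x_i$ over $i$ gives the basic identity
\begin{equation}\label{eq:id}
A(\eps)X(\eps)=(L_jX)(\eps).
\end{equation}

\begin{lem}\label{lem:equiv}
The system $LX=e_s\otimes b$ is consistent if and only if $b\in\ran A(\eps)$. Each of its solutions gives a solution $x=\eps^{-s}X(\eps)$ of \eqref{eq:sys}.
\end{lem}

\begin{proof}
If $A(\eps)x=b$, then $X=e_s\otimes x$ solves the lifted system. The rest follows from \eqref{eq:id}.
\end{proof}

The solution $e_s\otimes x$ may have norm of order $\eps^{-s}\nm b$. We now show that the lift has a much smaller one. By scaling the family, we may assume $\nm{A_j}\le1$ for $j<s$ and $\nm{E_s}\le1$.

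\begin{thm}\label{thm:lift}
Let $s\ge1$, $\nm{A_j}\le1$ for $j<s$, and $\nm{E_s}\le1$. Put $\beta=\max\{1,\nm{T_1^+},\dots,\nm{T_s^+}\}$, which does not depend on $\eps$. Then $\nm L\le2(s+1)$ and
\begin{equation}\label{eq:main}
\tfrac{\sqrt3}{2}\,\eps^s\nm{A(\eps)^+}\le\nm{L^+}\le(4\beta\sqrt s)^{s+1}\bigl(1+\eps^s\nm{A(\eps)^+}\bigr).
\end{equation}
In particular, for a family with an expansion up to $O(\eps^s)$, the norm $\nm{L^+}$ is bounded uniformly in $\eps$ if and only if the order is at most $s$.
\end{thm}

\begin{proof}
The recursion for $E_j$ gives $\nm{E_j}\le2$, and hence the bound on $\nm L$. The left inequality in \eqref{eq:main} follows from Lemma~\ref{lem:equiv} and \eqref{eq:eval}.

\emph{Step 1: right-hand sides $e_s\otimes b$.} Let $b\in\ran A(\eps)$ and $y=\eps^sA(\eps)^+b$. For $j=0,\dots,s$ we construct $X_j$, with $j+1$ blocks, such that
\begin{equation}\label{eq:ind}
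L_jX_j=\eps^{s-j}e_j\otimes b,\qquad X_j(\eps)=y.
\end{equation}
Take $X_0=y$. Suppose that $j<s$ and that $X_j=(x_0,\dots,x_j)$ satisfies \eqref{eq:ind}. The matrices $L_j$ and $T_{j+1}$ differ only in their last block row, so
\[
T_{j+1}X_j=\eps\,e_j\otimes h,\qquad h=\eps^{s-j-1}b-\sum_{i\le j}E_{j+1-i}x_i .
\]
Thus $e_j\otimes h\in\ran T_{j+1}$ and $\nm h\le\nm b+2\sqrt s\nm{X_j}$. Define
\[
R=(r_0,\dots,r_j)=T_{j+1}^+(e_j\otimes h),\qquad X_{j+1}(z)=X_j(z)+(z-\eps)R(z).
\]
Clearly $X_{j+1}(\eps)=y$. The first $j+1$ blocks of $X_{j+1}$ form the vector
\[
(X_j-\eps R)+(0,r_0,\dots,r_{j-1}).
\]
The matrix $T_{j+1}$ annihilates the first summand by construction. It annihilates the second because the first $j$ blocks of $T_{j+1}R$ vanish. Hence only the last block of $L_{j+1}X_{j+1}$ can be nonzero. By \eqref{eq:id} and $A(\eps)y=\eps^sb$, that block is $\eps^{s-j-1}b$. This proves \eqref{eq:ind} for $j+1$.

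Moreover, $\nm{X_{j+1}}\le\nm{X_j}+\frac32\beta\nm h$, so $\nm{X_{j+1}}+\nm b\le4\beta\sqrt s\,(\nm{X_j}+\nm b)$. Therefore
\begin{equation}\label{eq:step1}
\nm{X_s}\le(4\beta\sqrt s)^s\bigl(1+\eps^s\nm{A(\eps)^+}\bigr)\nm b .
\end{equation}

\emph{Step 2: general right-hand sides.} Let $g=(g',g_s)\in\ran L$, where $g'$ consists of the first $s$ blocks. Then $g'\in\ran T_s$. The vector $X'=(T_s^+g',0)$ satisfies $\nm{X'}\le\beta\nm g$ and $g-LX'=e_s\otimes b$, where
\[
\nm b\le(1+2\beta\sqrt s)\nm g\le3\beta\sqrt s\nm g .
\]
By Lemma~\ref{lem:equiv}, $b\in\ran A(\eps)$. With $X_s$ from Step 1, we obtain $L(X'+X_s)=g$. Now \eqref{eq:step1} gives the right inequality in \eqref{eq:main}.
\end{proof}

\begin{rem}
Suppose that the order is at most $s$ and that $L$ has a limit as $\eps\to0$, as it does for analytic families. Since its nonzero singular values stay away from zero, the rank of $L$ does not drop in the limit. The lift thus removes the instability of the row space by which near singularity is defined in \cite{KL}.
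\end{rem}

\subsection{Analytic families}

The constant in \eqref{eq:main} grows quickly with $s$. For analytic families there is a bound that does not grow at all. Below, ``analytic'' means analytic in a neighbourhood of the closed unit disc. This disc can be adjusted by rescaling the parameter.

\begin{assum}\label{as}
The function $A(z)=\sum_jz^jA_j$ is analytic with real coefficients. There is a meromorphic $Y(z)$ with $AYA=A$ such that $z^sY$, $AY$ and $YA$ are analytic. On $|z|=1$ we have $\nm{A(z)}\le1$ and $\nm{Y(z)}\le K$.
\end{assum}

We write $\mathcal A(s,K)$ for the square families that satisfy Assumption~\ref{as} with $Y=A^{-1}$. The maximum principle gives $\nm{A(\eps)^+}\le\nm{Y(\eps)}\le K\eps^{-s}$, so Assumption~\ref{as} implies order at most $s$.

\begin{thm}\label{thm:analytic}
Under Assumption~\ref{as}, for every $s\ge0$,
\[
\nm L\le(1-\eps^2)^{-1/2},\qquad\nm{L^+}\le K(1-\eps^2)^{-1/2}.
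\]
In particular, $\nm L\nm{L^+}\le4K/3$.
\end{thm}

\begin{proof}
Put $\pi(z)=z^s(z-\eps)$. For analytic $f$, let $\red f$ be the polynomial of degree at most $s$ that is congruent to $f$ modulo $\pi$. Its coefficients are $f_0,\dots,f_{s-1}$ and $\sum_{j\ge s}\eps^{j-s}f_j$. Hence
\begin{equation}\label{eq:rem}
\nm{\red f}\le(1-\eps^2)^{-1/2}\nm f_2 .
\end{equation}
The functions $LX$ and $AX$ have the same first $s$ Taylor coefficients. By \eqref{eq:id}, they also agree at $\eps$. So $LX=\red(AX)$, and \eqref{eq:rem} gives the bound on $\nm L$.

Now let $g=LX$, so that $g=AX+\pi h$ with $h$ analytic. Although $Y$ has a pole, the function
\[
f=Yg=(YA)X+(z-\eps)(z^sY)h
\]
is analytic. Its values on the circle give $\nm f_2\le K\nm g$. Since $Af-g=\pi(AY-I)h$ and $AY$ is analytic, we get $L\red f=\red(Af)=g$. Take real parts of the coefficients if necessary, and apply \eqref{eq:rem}.
\end{proof}

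\subsection{Several parameters}

Let $A(\theta)$ be a square real matrix polynomial in $\theta\in\R^d$. Let $p(\theta)$ be a real polynomial of degree $s$ such that $G=pA^{-1}$ is a polynomial. If $\det A\not\equiv0$, one may take $p=\det A$, but the case of interest is $s\ll n$. Choose $u\in\R^d$ and scale $p$ so that its top-degree part equals $1$ at $u$. Then $p_\theta(z)=p(\theta+zu)$ is monic of degree $s$ for every $\theta$.

Let $L(\theta)$ be the matrix of the map
\[
X(z)\longmapsto A(\theta+zu)X(z)\ \bmod\ z\,p_\theta(z)
\]
on vector polynomials of degree at most $s$. Its blocks are linear combinations of the coefficient matrices of $A$.

\begin{thm}\label{thm:multi}
Both $\nm{L(\theta)}$ and $\nm{L(\theta)^+}$ are bounded on every compact subset of $\R^d$. The system $L(\theta)X=p_\theta b$ is consistent. If $p(\theta)\ne0$, each of its solutions satisfies $x_0/p(\theta)=A(\theta)^{-1}b$.
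\end{thm}

\begin{proof}
Evaluate $A$ and $G$ at $\theta+zu$. Define a linear map $Z(\theta)$ as follows: take the quotient of $Gg$ on division by $p_\theta$, and reduce it modulo $zp_\theta$. Both divisors are monic, so the entries of $L(\theta)$ and $Z(\theta)$ are polynomials in $\theta$.

If $g\in\ran L(\theta)$, then $g=AX+zp_\theta h$ for a polynomial $h$. In that case $Gg=p_\theta(X+zGh)$, so the division is exact and the quotient is $A^{-1}g$. Therefore $L(\theta)Z(\theta)g=g$, and $\nm{L(\theta)^+}\le\nm{Z(\theta)}$. This proves the bounds.

The reduction of $Gb$ solves $L(\theta)X=p_\theta b$. Setting $z=0$ in the congruence gives $A(\theta)x_0=p(\theta)b$ for any solution.
\end{proof}

By Theorem~\ref{thm:known}, the Kaczmarz method on $L(\theta)$ has a uniform rate on compact sets, even where several parameters degenerate at different speeds.

\section{A Kernel-free Robust Kaczmarz Method}\label{sec:method}

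\subsection{The lifted Kaczmarz method}

The \emph{lifted Kaczmarz method} (LK) applies \eqref{eq:kacz} to
\begin{equation}\label{eq:LK}\tag{LK}
LX=e_s\otimes b,\qquad X^{(0)}=0,\qquad\text{with output}\quad x^{(k)}=\eps^{-s}X^{(k)}(\eps).
\end{equation}
It stores $s+1$ vectors of length $n$. Each row of $L$ is built from the rows with one index $i$ of $A_0,\dots,A_{s-1}$ and $A(\eps)$. For an affine family, $L$ is block bidiagonal and a step touches only two rows of data. No row partition, kernel basis or coarse solve is involved.

\begin{thm}\label{thm:kacz}
Let the family have order at most $s$. Then $\Gamma=\sup_\eps\nm{L^+}$ and $\bar\chi=\Gamma\sup_\eps\nm L$ are finite. For every $\eps$ and every $b\in\ran A(\eps)$, there is a solution $x_*$ of \eqref{eq:sys} such that
\begin{equation}\label{eq:rate}
\mathbb E\nm{x^{(k)}-x_*}^2\le\tfrac43\,\Gamma^2(1-\rho)^k\bigl(\eps^{-s}\nm b\bigr)^2 .
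\end{equation}
Here $\rho>0$ is independent of $\eps$ and $b$:
\begin{itemize}
\item[(i)] for randomized LK, $k$ counts steps and $\rho^{-1}=(s+1)\min\{m,n\}\,\bar\chi^2$;
\item[(ii)] for cyclic LK, $k$ counts sweeps and $\rho^{-1}=\bar\chi^2(1+N\log_2(2N))^2$, where $N=(s+1)m$.
\end{itemize}
Under Assumption~\ref{as}, $\Gamma\le2K/\sqrt3$ and $\bar\chi\le4K/3$.
\end{thm}

\begin{proof}
The bounds on $\Gamma$ and $\bar\chi$ follow from Theorems~\ref{thm:lift} and~\ref{thm:analytic}. Put $X_*=L^+(e_s\otimes b)$, so that $\nm{X_*}\le\Gamma\nm b$. By Lemma~\ref{lem:equiv}, $x_*=\eps^{-s}X_*(\eps)$ solves \eqref{eq:sys}. By \eqref{eq:eval},
\[
\nm{x^{(k)}-x_*}\le\tfrac2{\sqrt3}\,\eps^{-s}\nm{X^{(k)}-X_*}.
\]
Now apply Theorem~\ref{thm:known}, using $\nm L_F^2\le(s+1)\min\{m,n\}\nm L^2$.
\end{proof}

\begin{rem}\label{rem:rel}
The scale $\eps^{-s}\nm b$ is the size of the solution when $\nm{A(\eps)^+}\asymp\eps^{-s}$ and a fixed fraction of $b$ lies along the corresponding singular vectors. For such $b$, the iteration count for a given relative error is bounded independently of $\eps$. For arbitrary $b$, use $\nm{x_*}\ge\nm b/\nm{A(\eps)}$: at most $2s\rho^{-1}\log(1/\eps)$ additional iterations are needed. The estimate in \cite{KL} has no such term, but it takes the kernel as given. Remark~\ref{rem:log} shows that deterministic matrix-vector algorithms cannot avoid a logarithmic term.
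\end{rem}

\begin{rem}
If $A(\eps)$ has a nontrivial kernel, $x_*$ need not be the solution of least norm. To obtain $A(\eps)^+b$, lift the system with matrix $\left[\begin{smallmatrix}I&A^\top\\A&0\end{smallmatrix}\right]$ and right-hand side $(0,b)$. This family has order at most $2s$, provided $A(\eps)$ has an expansion up to $O(\eps^{2s})$.
\end{rem}

\subsection{Acceleration}

Any accelerated method can be run on the lift. To compare with lower bounds, we fix the following problem for $A\in\mathcal A(s,K)$. Given $\eps$, $\delta$ and $b$, find $\hat x$ such that
\begin{equation}\label{eq:goal}
\nm{\hat x-A(\eps)^{-1}b}\le\delta\,K\eps^{-s}\nm b .
\end{equation}
A \emph{query} submits a real vector $v$ and returns the two functions $z\mapsto A(z)v$ and $z\mapsto A(z)^\top v$. For an affine family, this amounts to four matrix-vector products. All other computation is free.

\begin{thm}\label{thm:cg}
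For $A\in\mathcal A(s,K)$, $0<\eps\le1/2$ and $0<\delta<1$, conjugate gradients on the lift achieve \eqref{eq:goal} with at most $2(s+1)\lceil K\log(3/\delta)\rceil$ queries.
\end{thm}

\begin{proof}
A product with $L$ or $L^\top$ needs one query for each of the $s+1$ blocks. By Theorems~\ref{thm:known}(iii) and~\ref{thm:analytic} and by \eqref{eq:eval}, the error after $k$ iterations is at most $\frac83e^{-3k/(2K)}K\eps^{-s}\nm b$.
\end{proof}

\subsection{A geometric illustration}\label{sec:geo}

For \eqref{eq:ex}, the squared cosine of the angle between the two rows is $1/(1+\eps^2)$. The distinct rows of the lift \eqref{eq:lift1} are
\[
(1,-1,0,0),\qquad(0,0,1,-1),\qquad(1,1,1+\eps,-1+\eps).
\]
The first is orthogonal to the other two, and the squared cosine between those two is $1/(2+\eps^2)$. These are the factors in Table~\ref{tab}. In the two extra dimensions, the nearly parallel hyperplanes meet at an angle of at least $45^\circ$. The first equation confines $x_0$ to the line through $(1,1)^\top$, which is the approximate kernel of \cite{KL}. The iteration enforces this constraint without ever forming that vector.

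\section{Lower Complexity Bounds}\label{sec:lower}

In this section, algorithms are deterministic and must work in every dimension. We use the adversary of Lemma~\ref{lem:adv}. Given a matrix $H_0$ and a subspace $S_0$, call $S_0\subset S_1\subset\dots\subset S_q$ a \emph{chain} if
\[
S_t=S_{t-1}+\spn\{H_0v_t,\,H_0^\top v_t\}\qquad\text{for some }v_t\in S_{t-1}.
\]

\subsection{Optimality of the lift}

The main step is a direct sum estimate. It says that a chain cannot share its work among $N$ right-hand sides, even by mixing them.

\begin{lem}\label{lem:vol}
Let $N\ge1$, $q\ge0$ and $0<\alpha<1$. There are a matrix $H_0$ with $\nm{H_0}\le2$ and $\nm{H_0^{-1}}\le1/(1-\alpha)$, and orthonormal vectors $b_0,\dots,b_{N-1}$, with the following property. For every chain starting from $S_0=\spn\{b_i\}$, some index $j$ satisfies
\[
\dist\bigl(H_0^{-1}b_j,\ S_q+\spn\{H_0^{-1}b_i:i<j\}\bigr)\ge\alpha^{q/N+1}/\sqrt2 .
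\]
\end{lem}

\begin{proof}
Choose $T\ge q$ with $\alpha^{2T+2}\le\frac12\alpha^{2(q+N)}$. Consider the Laurent polynomials $\sum_{t=-q}^T\zeta^tc_t$ with $c_t\in\R^N$, with the Euclidean norm of the coefficients. Let $U$ be multiplication by $\zeta$ followed by truncation. Put $H_0=I-\alpha U$, and let the $b_i$ be the constant coordinate vectors. Then $H_0^{-1}b_i$ is the truncation of $f_i=b_i/(1-\alpha\zeta)$. Along a chain, truncation never acts, and
\[
S_t=S_{t-1}+\spn\{\zeta v_t,\ \zeta^{-1}v_t\}.
\]

We claim that a determinant whose $N$ columns lie in $S_t$ contains no power of $\zeta$ above $t$. This is clear for $t=0$. Suppose that the vector $\zeta^{\pm1}v$ is adjoined to a space that contains $v$. A determinant is multilinear and alternating, so the new vector occurs at most once in each term of its expansion. Adjoining $\zeta v$ therefore raises the top degree by at most one, and adjoining $\zeta^{-1}v$ does not raise it. The claim follows.

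Let $P(\zeta)$ be the $N\times N$ matrix whose columns are the orthogonal projections of the $f_i$ onto $S_q$. Define
\[
R(\zeta)=I-(1-\alpha\zeta)P(\zeta).
\]
Each column of $R$ lies in $S_q+\zeta S_q$, so $\det R$ has top degree at most $q+N$. Also $R(1/\alpha)=I$. Thus $\zeta^{-(q+N)}\det R(\zeta)$ is a polynomial in $1/\zeta$ that equals $\alpha^{q+N}$ at $\zeta=1/\alpha$.

Let $\mu$ be the Poisson measure of the point $1/\alpha$. It is the probability measure on the unit circle with density $(1-\alpha^2)|1-\alpha\zeta|^{-2}$. Subharmonicity gives
\[
\int\log|\det R|\,d\mu\ge(q+N)\log\alpha .
\]
The residuals of the $f_i$ are the columns of $R/(1-\alpha\zeta)$. By Parseval's identity, their Gram matrix is $\Sigma=(1-\alpha^2)^{-1}\int R^*R\,d\mu$. Concavity of $\log\det$ yields
\[
\det\Sigma\ge(1-\alpha^2)^{-N}\alpha^{2(q+N)} .
\]

Since $\Sigma\preceq(1-\alpha^2)^{-1}I$, it follows that $\lambda_{\min}(\Sigma)\ge\alpha^{2(q+N)}/(1-\alpha^2)$. Truncating the $f_i$ subtracts $\alpha^{2T+2}(1-\alpha^2)^{-1}I\preceq\Sigma/2$ from the Gram matrix. So the residuals of the vectors $H_0^{-1}b_i$ have Gram determinant at least $2^{-N}\alpha^{2(q+N)}$. This determinant is the product of the squares of the $N$ distances in the statement.
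\end{proof}

\begin{thm}\label{thm:lower}
Let $s\ge0$, $K\ge24$ and $0<\eps\le\delta\le K^{-4}(s+1)^{-1}$. A deterministic algorithm that achieves \eqref{eq:goal} for all $A\in\mathcal A(s,K)$ and all $b$ makes at least
\[
\tfrac1{48}(s+1)K\log(1/\delta)
\]
queries on some matrix polynomial of degree $s$.
\end{thm}

\begin{proof}
Suppose that $q$ queries suffice on all such polynomials. Put $N=s+1$, $\kappa=K/12\ge2$ and $\alpha=1-1/\kappa$. Take $H_0$ and $b_i$ from Lemma~\ref{lem:vol}. Let $H=Q(H_0\oplus\dots\oplus H_0)Q^\top$ as in Lemma~\ref{lem:adv}, where $Q$ fixes the $b_i$ and will be chosen by the adversary. Set
\[
B(z)=\frac1{\kappa\sqrt N}\sum_{i=0}^sz^ib_i,\qquad
A_\eta(z)=\frac13\begin{bmatrix}H&-B(z)&0\\0&z^s&0\\-\eta z^{s-j}uw^\top&0&z^sI_{q+1}\end{bmatrix},\qquad
b=\begin{bmatrix}0\\1\\0\end{bmatrix}.
\]
Here $\eta\in\{0,1,-1\}$. The index $j\le s$ and the unit vectors $u,w$ are chosen later, subject to
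\begin{equation}\label{eq:orth}
w^\top H^{-1}b_i=0\qquad(i<j).
\end{equation}

\emph{Step 1: the families lie in $\mathcal A(s,K)$.} On the circle, $\nm B=1/\kappa$ and $\nm{A_\eta}\le1$. By \eqref{eq:orth}, the function
\[
h(z)=z^{-j}w^\top H^{-1}B(z)
\]
is a polynomial, and $|h|\le1$ on the disc. The solution of $3A_\eta x=r$ is
\begin{gather*}
x_2=z^{-s}r_2,\qquad x_1=H^{-1}r_1+z^{-s}H^{-1}B\,r_2,\\
x_3=z^{-s}r_3+\eta z^{-j}uw^\top H^{-1}r_1+\eta z^{-s}h(z)\,u\,r_2 .
\end{gather*}
Hence $z^sA_\eta^{-1}$ is a polynomial. On the circle, $\nm{A_\eta^{-1}}\le3(2\kappa+4)\le K$.

\emph{Step 2: two families give the same answers.} Run the algorithm with $\eta=0$. A query $v=(v_1,v_2,v_3)$ can be answered from $Hv_1$ and $H^\top v_1$, so Lemma~\ref{lem:adv} applies. It gives $Q$ and a chain such that, for every query, the first-copy component of $Q^\top v_1$ lies in $S_q$.

Take $j$ from Lemma~\ref{lem:vol}, and let $d\ge\alpha^{q/N+1}/\sqrt2$ be the corresponding distance. Let $w_0$ be the normalized component of $H_0^{-1}b_j$ orthogonal to $S_q+\spn\{H_0^{-1}b_i:i<j\}$. Place it in the first copy and put $w=Qw_0$. Then \eqref{eq:orth} holds, $w^\top H^{-1}b_j=d$, and $w$ is orthogonal to every $v_1$. Choose $u\in\R^{q+1}$ orthogonal to every $v_3$.

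With these choices, no answer depends on $\eta$. The algorithm therefore returns the same $\hat x$ for $\eta=1$ and $\eta=-1$.

\emph{Step 3: their solutions differ.} The third block of $A_\eta(\eps)^{-1}b$ is $3\eta\eps^{-s}h(\eps)u$. So \eqref{eq:goal} forces $|h(\eps)|\le\delta K/3=4\kappa\delta$. By the Schwarz lemma, $|h(\eps)-h(0)|\le2\eps\le2\delta$. Since $h(0)=d/(\kappa\sqrt N)$, we obtain $d\le5\kappa^2\sqrt N\delta$. Using $\alpha\ge1/2$ and $\alpha\ge e^{-2/\kappa}$, we conclude that
\[
e^{-2q/(\kappa N)}\le\alpha^{q/N}\le15\kappa^2\sqrt N\,\delta\le K^2\sqrt N\,\delta\le\sqrt\delta .
\]
Thus $q\ge\frac14\kappa N\log(1/\delta)$, as claimed.
\end{proof}

\begin{rem}\label{rem:log}
Let $K\ge24$, and suppose that relative error $1/2$ is required for every $b$. Repeat the construction with $N=1$ and $B=b_0/\kappa$. Replace the middle entry $z^s$ by $1$, and the lower left block by $-\eta uw^\top$. The norm bounds of Step 1 still hold. The two indistinguishable solutions are now
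\[
3\bigl(H^{-1}b_0/\kappa,\ 1,\ \pm\eps^{-s}d\,u/\kappa\bigr).
\]
Relative error $1/2$ for both forces $\eps^{-s}d\le\kappa$. With $d\ge\alpha^{q+1}/\sqrt2$, this gives $q+1\ge\frac K{24}\log(\eps^{-s}/K)$.
\end{rem}

\subsection{The expansion is needed}

LK uses the coefficients of the family, whereas a Krylov method for \eqref{eq:sys} uses only $A(\eps)$. The next theorem shows that this makes an exponential difference in $s$.

\begin{thm}\label{thm:blind}
There are absolute constants $c,\delta_0>0$ with the following property. Let $s\ge0$, $0<\eps\le1/2$ and $0<\delta\le\delta_0$. Suppose that a deterministic algorithm achieves \eqref{eq:goal} for all $A\in\mathcal A(s,2)$ and all $b$, and that its only access to $A$ consists of $q$ products with $A(\eps)$ or $A(\eps)^\top$. Then
\[
q+1\ge c\,\bigl(1+c\log(1/\eps)\bigr)^s\log(1/\delta).
\]
\end{thm}

\begin{proof}
\emph{Step 1: reduction to polynomials.} Let $\Lambda=\bigcup_{j=0}^s[\eps^j/2,\eps^j]$. Among real polynomials of degree at most $q+1$ with value $1$ at $0$, let $P$ minimize $\max_{\lambda\in\Lambda}|P(\lambda)|/\lambda$. Call the minimum $\tau$.

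By the characterization theorem for best uniform approximation \cite[Chapter 3]{Che}, there are finitely many points $\lambda_i\in\Lambda$ and weights $\omega_i>0$ with sum $1$ such that
\[
\sum_i\omega_i\,\widetilde P(\lambda_i)^2/\lambda_i^2\ge\tau^2
\]
for every competing polynomial $\widetilde P$. Write $\lambda_i=\eps^{j_i}t_i$ with $0\le j_i\le s$ and $t_i\in[1/2,1]$. The family $\operatorname{diag}(z^{j_i}t_i)$ belongs to $\mathcal A(s,2)$, and so do its direct sums and their orthogonal conjugates.

Apply Lemma~\ref{lem:adv} with $H_0=\operatorname{diag}(\lambda_i)$, $b=(\sqrt{\omega_i})_i$ and $S_0=\spn\{b\}$. The first-copy component of the output is a polynomial of degree at most $q$ in $H_0$, applied to $b$. The error is therefore at least $\tau$, and \eqref{eq:goal} gives $\tau\le2\delta\eps^{-s}$. Consequently,
\[
|P|\le\beta_j:=2\delta\eps^{j-s}\quad\text{on }[\eps^j/2,\eps^j],\qquad0\le j\le s.
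\]

\emph{Step 2: growth across the scales.} Put $\phi(r)=\log\max_{|z|=r}|P(z)|\ge0$. By Hadamard's three circles theorem, $\phi$ is convex in $\log r$. Its slope lies between $0$ and $q+1$. Define
\[
\Delta_j=\phi(4\eps^j)-\phi(2\eps^j),\qquad u_j=\phi(4\eps^j)-\log\beta_j .
\]
In the disc $|z|<4$ slit along $[1/2,1]$, the harmonic measure of the slit is at least an absolute constant $\vartheta>0$ on $|z|=2$. After scaling by $\eps^j$, the two-constants theorem \cite[Section 4.3]{Ran} gives $\Delta_j\ge\vartheta u_j$. This inequality is trivial if $u_j<0$.

With $\ell=\log(1/\eps)$, convexity gives
\[
u_j-u_{j+1}\ge\ell\Bigl(\frac{\Delta_{j+1}}{\log2}-1\Bigr)\ge\vartheta\ell\,u_{j+1}\qquad\text{whenever }\vartheta u_{j+1}\ge3 .
\]
Choose $\delta_0=\frac12e^{-3/\vartheta}$. Then $u_s\ge\log(1/(2\delta))\ge3/\vartheta$, and downward induction yields $u_0\ge(1+\vartheta\ell)^s\log(1/(2\delta))$. Finally, $(q+1)\log2\ge\Delta_0\ge\vartheta u_0$.
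\end{proof}

\section{Conclusion}\label{sec:con}

For nearly singular families of finite order, the Kaczmarz method becomes robust after an explicit lift, and no approximate kernel has to be computed. For square analytic families and high accuracy, the lift attains the optimal deterministic query complexity, which exceeds that of a regular problem by a factor of order $s+1$.

The results have limits. The method needs the expansion coefficients and an upper bound on the order. It does not cover those continuous families of \cite{KL} that lack an expansion or degenerate faster than every power of $\eps$. We have not analyzed rounding errors or run numerical experiments. Whether Theorem~\ref{thm:lower} extends to randomized algorithms remains open.

\appendix
\section{The Adversary Lemma}

The following is a form of Nemirovsky's resisting oracle \cite{Nem}. We include its proof.

\begin{lem}\label{lem:adv}
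Let $H_0\in\R^{d\times d}$, and let $S_0\subset\R^d$ be a subspace. Let $\widehat H$ be the direct sum of $q+2$ copies of $H_0$, and identify $\R^d$ with the first copy. Consider a deterministic procedure that makes at most $q$ queries $v\mapsto(Hv,H^\top v)$ and then returns a vector. There are an orthogonal matrix $Q$ fixing $S_0$ pointwise and a chain $S_0\subset\dots\subset S_q$ such that the following holds for $H=Q\widehat HQ^\top$. If $v$ is any query or the output, then the first-copy component of $Q^\top v$ lies in $S_q$.
\end{lem}

\begin{proof}
We may assume that exactly $q$ queries are made. We build an isometry $\Phi$ on a growing subspace, starting with the identity on $S_0$. After $t$ queries, its range will lie in the sum of $S_t$ and copies $2,\dots,t+1$.

Let $v$ be query number $t$. If $v$ has a nonzero component orthogonal to the current domain, let $\Phi$ send that component to a vector of the same length in copy $t+1$. This copy is unused so far, so $\Phi$ remains an isometry. The first-copy component $v_t$ of $\Phi v$ lies in $S_{t-1}$, and we use it to define $S_t$.

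The vectors $\widehat H\Phi v$ and $\widehat H^\top\Phi v$ lie in the sum of $S_t$ and copies $2,\dots,t+1$. Extend $\Phi$ isometrically so that its range is enlarged by just these two vectors. Answer the query with their preimages.

Treat the output like a query, using copy $q+2$, but give no answer. Finally, extend $\Phi$ to an orthogonal matrix and put $Q=\Phi^\top$. All answers agree with $H=Q\widehat HQ^\top$.
\end{proof}

\end{document}
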